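# COALESCING SOLUTIONS IN GENERIC FAMILIES OF COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

Let $N(k,m)$ be the largest number of solutions that can coalesce at a solution with $m$ degenerate indices, in a generic $C^\infty$ family of complementarity problems with $k$ parameters and any number of variables. We determine $\log_2N(k,m)$ up to $O(k^{1/3}\log k)$ for all $0\le m\le k$. The answer changes form at $m\approx0.70\sqrt k$. We also prove that $N(k,0)\sim2^{\lfloor\sqrt k\rfloor}$, with equality at all large squares, and obtain the corresponding formula for the largest Milnor number in generic $k$-parameter families of functions.

## 1

For $x\in\mathbf R^n$, write $x\ge0$ if no coordinate of $x$ is negative. A map $f:\mathbf R^n\to\mathbf R^n$ defines the complementarity problem

$$x\ge0,\qquad f(x)\ge0,\qquad\langle x,f(x)\rangle=0.\tag{1}$$

An index $i$ is *degenerate* at a solution $x$ if $x_i=f_i(x)=0$. Saigal and Simon [14] proved that for a generic $C^1$ map $f$ the solutions are non-singular and have no degenerate indices. They are therefore isolated, and under a condition ensuring existence they are odd in number.

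When $f$ depends on parameters, singular and degenerate solutions can no longer be avoided, and it is there that solutions merge. For the linear problem, Murty [11] showed that a generic matrix gives finitely many solutions for every constant term. Generic one-parameter families of non-linear programs are described in [6, 7]. That solutions remain isolated in generic smooth families with any number of parameters follows from a theorem of Tougeron [16]; see [10] for economies. Our question is how many of them can merge.

A *family* is a $C^\infty$ map $F:\mathbf R^n\times\mathbf R^k\to\mathbf R^n$, $k\ge1$. Its *member* at $t$ is problem (1) with $f=F(\cdot,t)$. We treat two cases side by side. In the *general case* all families are admitted. In the *gradient case* we admit only $F=\nabla_x\phi$, so that (1) is the Kuhn–Tucker system for minimizing $\phi$ over $x\ge0$. Both spaces carry the topology of uniform convergence of all derivatives on compact sets, and *generic* refers to residual subsets.

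The *splitting number* of a solution $x$ of the member at $t$ is the supremum of the integers $s$ with the following property: for every neighborhood of $x$, members arbitrarily close to $t$ have at least $s$ solutions in that neighborhood. Here the member at $t$ itself is allowed, so a solution with finite splitting number is isolated. Let $N(k,m)$ be the least integer that, for every $n$ and generic $F$, bounds the splitting numbers of all solutions with exactly $m$ degenerate indices. Put $\theta=\log_2(3/2)$ and

$$\kappa(b)=b^2\quad\text{(general case)},\qquad\kappa(b)=\tfrac12b(b+1)\quad\text{(gradient case)}.$$

In Section 4 we prove that in the general case, uniformly for $0\le m\le k$ as $k\to\infty$,

$$\log_2N(k,m)=\max\Big\{\sqrt k+\theta m,\ \tfrac m2+\sqrt{k+\tfrac{m^2}4}\Big\}+O(k^{1/3}\log k).\tag{2}$$

A degenerate index doubles the number of systems of equations into which (1) locally decomposes. On the scale of (2), however, it multiplies the number of solutions only by $3/2$, until $m$ reaches about $0.70\sqrt k$. The formula for the gradient case is

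$$\log_2N(k,m)=\max\Big\{\sqrt{2k}+\theta m,\ \sqrt{2k+m^2}\Big\}+O(k^{1/3}\log k).\tag{3}$$

We prove (3) outside the range $1<m/\sqrt{2k}<1.78$. Inside that range we prove only that it is an upper bound.

For $m=0$ the result is much more precise. Let $B$ be the largest integer with $\kappa(B)\le k$. In both cases,

$$2^B\le N(k,0)\le\mu(k)\le2^B+\exp O(k^{1/4}\log k),\tag{4}$$

and $N(k,0)=\mu(k)=2^B$ if $k=\kappa(B)$ is large. Here $\mu(k)$ is the largest multiplicity of a zero of a square system that occurs in codimension $k$. In the gradient case it is the largest Milnor number.

The problem of estimating $\mu(k)$ in the general case arises in work of Gabrielov and Khovanskii [3]. Pukhlikov [12], treating polynomial systems with $k\le n$, gave the lower bound $2^{\lfloor\sqrt k\rfloor}$ and an upper bound of the form $\sqrt k\,e^{\omega\sqrt k}$ with a constant $\omega$; see also [13]. For functions, Varchenko [17] bounded the codimension of a stratum of constant Milnor number in terms of the mixed Hodge structure. We know of no published asymptotic formula in either case.

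Section 2 estimates multiplicities. Section 3 bounds how many principal submatrices of a matrix can be highly singular at once. As in [14], the starting point is Sard's theorem.

## 2

This section proves the bounds for $\mu(k)$ in (4). We work over $\mathbf C$. In the gradient case, every space of maps or jets is understood to consist of gradients.

Let $\mathcal O$ be the ring of convergent power series at the origin, with maximal ideal $\mathfrak m$. The *multiplicity* of a germ $g:(\mathbf C^n,0)\to(\mathbf C^n,0)$ is $e(g)=\dim\mathcal O/(g)$, where $(g)$ is the ideal generated by its components. By Nakayama's lemma, $e(g)\le r$ if and only if $\dim\mathcal O/((g)+\mathfrak m^{r+1})\le r$. So $e(g)>r$ is an algebraic condition on the $r$-jet, and it also makes sense for smooth real germs. We define $\mu(k)$ as the least $r$ such that, for every $n$, this condition has codimension greater than $k$ among jets with $g(0)=0$.

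We use three known facts.

**(A1)** The integral closure $J$ of $(g)$ is the ideal of all $h$ with $|h|\le\mathrm{const}\,|g|$ near $0$. Equivalently, $\operatorname{ord}h(\gamma)\ge\operatorname{ord}g(\gamma)$ for every holomorphic arc $\gamma(\tau)$ with $\gamma(0)=0$ [9]. If $e(g)<\infty$ and $h_1,\dots,h_n\in J$, then $e(g)\le e(h_1,\dots,h_n)$ [5, Ch. 11]. If the initial forms of the $h_i$ vanish together only at $0$, then $e(h_1,\dots,h_n)$ is the product of their degrees [2, §12.4].

**(A2)** (Macaulay [1, §4.2].) If a homogeneous polynomial ideal has codimension at most $\binom{\sigma+1}2$ in degree $2$, then it has codimension at most $\binom{\sigma+l-1}{l}$ in each degree $l\ge2$.

**(A3)** (Skoda complex [8, §§9.3.D, 9.6.C].) Let $g:\mathbf C^b\to\mathbf C^b$ be a polynomial map with an isolated zero at $0$. Let $\mathcal J_c$ be the ideal of all $h\in\mathcal O$ for which $|h|^2|g|^{-2c}$ is integrable near $0$. Then the Koszul complex of $g$ has the exact subcomplex

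$$0\to\Lambda^b\mathbf C^b\otimes\mathcal J_0\to\cdots\to\Lambda^1\mathbf C^b\otimes\mathcal J_{b-1}\to\mathcal J_b\to0.$$

The only homology of the Koszul complex is $\mathcal O/(g)$. Taking the Euler characteristic of the quotient complex therefore gives

$$e(g)=\sum_{i=0}^b(-1)^i\binom bi\dim\mathcal O/\mathcal J_{b-i}.\tag{5}$$

Fix integers $b\ge1$, $a\ge0$ and $d\ge a+2$. Let $P$ be the space of polynomial maps $\mathbf C^b\to\mathbf C^b$ whose terms have degrees from $2$ to $d$. Let $\sigma=\sigma(a)$ be the least non-negative integer with $\binom{\sigma+1}2\ge a$, and let $s(a)$ be the largest integer $s\ge0$ with $\binom{s+2}3\le a$.

In the gradient case, the first step of the next proof is a form of Teissier's theorem that his condition (c) holds generically [15].

**Lemma 2.1.** *Every irreducible subvariety $Z\subset P$ of codimension at most $a$ contains a map $g$ with the following properties. Here $q$ is the quadratic part of $g$, and $J\subset\mathfrak m^2$ is the integral closure of $(g)$.*

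(i) *$\dim\mathfrak m^2/J\le a$ and $\mathfrak m^{a+2}\subset J$.*

(ii) *$\dim q^{-1}(0)\le s(a)$.*

(iii) *$\operatorname{rank}Dq(y)\ge b-\sigma$ whenever $q(y)=0$ and $y\ne0$.*

*Proof.* In the gradient case write $g=\nabla\phi$ with $\phi(0)=0$. For integers $1\le\nu\le p$, consider the pairs $(g,\gamma)$, with $g$ a smooth point of $Z$ and $\gamma=\sum_{i=\nu}^{2p}c_i\tau^i$, such that

$$g(\gamma)=O(\tau^p)\quad\text{(general case)},\qquad\phi(\gamma)=O(\tau^{p+\nu})\quad\text{(gradient case)}.$$

These pairs form a finite union of complex manifolds. By Sard's theorem, almost every $g\in Z$ is a regular value of the projections of all these manifolds to $Z$, for all $\nu$ and $p$. Take such a $g$, and let $\Theta\subset P$ be the tangent space of $Z$ at $g$. It has codimension at most $a$.

Call $(\gamma,p)$ *admissible* if $\gamma$ is an arc of finite order $\nu\le p$ and $g(\gamma)=O(\tau^p)$. In the gradient case the chain rule then gives $\phi(\gamma)=O(\tau^{p+\nu})$. So $g$ and a truncation of $\gamma$ form one of the pairs above. By regularity, each $\dot g\in\Theta$ lifts to a tangent vector $(\dot g,\dot\gamma)$ with $\dot\gamma=O(\tau^\nu)$. Differentiating the defining equations gives

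$$\dot g(\gamma)+Dg(\gamma)\dot\gamma=O(\tau^p)\quad\text{(general)},\qquad\dot\phi(\gamma)=O(\tau^{p+\nu})\quad\text{(gradient)}.\tag{6}$$

In the second relation we have used $g(\gamma)\cdot\dot\gamma=O(\tau^{p+\nu})$.

(i) Let $V$ be the space of scalar polynomials whose terms have degrees from $2$ to $d$. By (A1), $V\cap J$ is defined by the linear conditions $h(\gamma)=O(\tau^p)$ for admissible $(\gamma,p)$. Finitely many pairs suffice, and we fix them.

In the general case, differentiating $g(\gamma)$ shows that $Dg(\gamma)\xi=O(\tau^{p-\nu})$, where $\xi=\gamma'/\tau^{\nu-1}$ and $\xi(0)\ne0$. So some diagonal entry of the Smith normal form of $Dg(\gamma)$ is $O(\tau^{p-\nu})$. Hence there is a row vector $\lambda(\tau)$ with $\lambda(0)\ne0$ and $\lambda Dg(\gamma)=O(\tau^{p-\nu})$. By (6),

$$\lambda\,\dot g(\gamma)=O(\tau^p)\qquad\text{for all }\dot g\in\Theta.$$

Choose $w\in\mathbf C^b$ with $\lambda(0)w\ne0$ for each of our pairs. Then every $h\in V$ with $hw\in\Theta$ lies in $J$.

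In the gradient case, choose a linear form $w$ such that $w(\gamma)$ has the same order as $\gamma$ for each of our pairs. By (6), every $h\in V$ with $\nabla(wh)\in\Theta$ lies in $J$.

In either case $V\cap J$ has codimension at most $a$ in $V$, so $\dim\mathfrak m^2/(J+\mathfrak m^{a+3})\le a$. Two consecutive ideals among $J+\mathfrak m^i$, $2\le i\le a+3$, must then coincide. Nakayama's lemma gives (i).

(ii) Let $W$ be an irreducible component of $q^{-1}(0)$ of dimension $s\ge1$. Some $s$ coordinates are algebraically independent on $W$. So vanishing on $W$ imposes at least $\binom{s+l-1}l$ conditions on forms of degree $l$. For $0\ne y\in W$, the pair $(\tau y,3)$ is admissible.

In the gradient case, (6) says that every cubic form whose gradient lies in $\Theta$ vanishes on $W$. Thus $a\ge\binom{s+2}3$.

In the general case, (6) says that $\dot q(y)\in\operatorname{Im}Dq(y)$ for every quadratic map $\dot q\in\Theta$. Take a smooth point $y_0$ of $W$ at which the rank of $Dq$ is maximal on $W$. This rank is at most $b-s$. So some $s$-dimensional subspace $H$ meets $\operatorname{Im}Dq(y)$ only in $0$, for all $y\in W$ near $y_0$. A quadratic map in $\Theta$ with values in $H$ therefore vanishes on $W$. Thus $a\ge s\binom{s+1}2\ge\binom{s+2}3$.

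(iii) Fix $y\ne0$, say the first unit vector. The linear map $q\mapsto Dq(y)$ is onto the space of all matrices (all symmetric matrices in the gradient case). The equation $q(y)=0$ says that the first column vanishes, which is $b$ conditions. A rank less than $b-\sigma$ imposes at least $\binom{\sigma+1}2\ge a$ further conditions. The direction of $y$ has $b-1$ parameters. So (iii) fails only in codimension greater than $a$, and it holds for almost every $g\in Z$. ∎

**Lemma 2.2.** *If $g\in P$ satisfies* (i)–(iii), *then*

$$e(g)\le U(b,a):=\min\Big\{2^b(1+a/2)^{s(a)},\ \ 2^b+(a+b+1)^{3\sigma(a)}\Big\}.\tag{7}$$

*Proof.* Let $s=\dim q^{-1}(0)$. Take $b-s$ general linear combinations of the components of $g$, together with the $(a+2)$-th powers of $s$ general linear forms. These lie in $J$, and their initial forms vanish together only at $0$. By (A1), $e(g)\le2^{b-s}(a+2)^s$. This gives the first bound. It also gives the second if $a=0$ or $b\le2\sigma$. So assume $a\ge1$ and $b\ge2\sigma+1$.

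For the map $(x_1^2,\dots,x_b^2)$, the ideal $\mathcal J_c$ of (A3) is $\mathfrak m^{2c-b+1}$, where non-positive powers mean $\mathcal O$. For $g$ we have $\mathcal J_c\subset\mathfrak m^{2c-b+1}$, since $g=O(|x|^2)$. Put $\delta_c=\dim\mathfrak m^{2c-b+1}/\mathcal J_c$. Applying (5) to both maps and subtracting,

$$e(g)-2^b=\sum_{i=0}^b(-1)^i\binom bi\delta_{b-i}.\tag{8}$$

We claim that $\delta_c=0$ for $c<b-\sigma$. On the region where $|x_1|$ is the largest of the $|x_i|$, substitute $x=\tau(1,y)$ and $g(x)=\tau^2\tilde g(\tau,y)$. The volume element acquires a factor $|\tau|^{2b-2}$. For $h\in\mathfrak m^{2c-b+1}$, the transformed integrand $|h|^2|g|^{-2c}|\tau|^{2b-2}$ is thus $O(|\tilde g|^{-2c})$. Near a point of $\{\tau=0\}$, either $\tilde g\ne0$ or, by (iii), $b-\sigma$ components of $\tilde g$ belong to a coordinate system. So $|\tilde g|^{-2c}$ is locally integrable. The other regions are alike, and the claim follows.

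Now let $b-\sigma-1\le c\le b-1$, and put $r=2c-b+1$, so that $0\le r\le b-1$. By (A1), $J\mathcal J_c\subset\mathcal J_{c+1}$. Hence

$$\delta_{c+1}\le\dim\mathfrak m^{r+2}/J\mathfrak m^r+\dim J\mathfrak m^r/J\mathcal J_c.$$

The quadratic parts of the elements of $J$ form a space of codimension at most $a$, and $J\mathfrak m^r\supset\mathfrak m^{r+a+2}$. Counting initial forms degree by degree and using (A2), the first term is at most

$$\sum_{l=0}^{r+a+1}\binom{\sigma+l-1}l=\binom{\sigma+r+a+1}\sigma\le(a+b+1)^\sigma.$$

The second term is at most $\rho\delta_c$, where $\rho$ is the least number of generators of $J$. We have

$$\rho=\dim J/\mathfrak mJ\le\dim\mathfrak m^2/\mathfrak m^3+\dim\mathfrak m^3/\mathfrak mJ\le b^2+ab.$$

It follows that $\delta_{b-i}\le(a+b+1)^\sigma(1+\rho)^{\sigma-i}$ for $0\le i\le\sigma$. By (8),

$$e(g)-2^b\le(a+b+1)^\sigma(1+\rho+b)^\sigma\le(a+b+1)^{3\sigma}.\qquad∎$$

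Put $U(0,a)=1$. Since $s(a)^2\le a$ and $1+a/2\le2^{\sqrt a}$, we always have

$$U(b,a)\le2^{a+b}.\tag{9}$$

**Lemma 2.3.** *Let $j\ge0$ and $d\ge2^j+2$. Among $d$-jets of germs $g:(\mathbf C^n,0)\to(\mathbf C^n,0)$, the following holds outside an algebraic set of codimension greater than $j$: the corank $b$ of $Dg(0)$ satisfies $\kappa(b)\le j$, and $e(g)\le U(b,j-\kappa(b))$.*

*Proof.* Linear parts of corank $b$ have codimension $\kappa(b)$. Corank $0$ gives $e(g)=1$. So fix a linear part with $b\ge1$ and $a=j-\kappa(b)\ge0$. It suffices to show that $e(g)>U(b,a)$ has codimension greater than $a$ among jets with this linear part.

After linear changes of coordinates (made in $\phi$ in the gradient case),

$$g(z,y)=(z+g_1(z,y),\ g_2(z,y)),$$

where $y\in\mathbf C^b$ and $g_1,g_2$ have order at least $2$. Solve $z+g_1=0$ as $z=\psi(y)$, and put $\tilde g(y)=g_2(\psi(y),y)$. Then $e(g)=e(\tilde g)$. In the gradient case $\tilde g$ is the gradient of $\phi(\psi(y),y)$.

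Adding $(0,p(y))$ to $g$, with $p\in P$, leaves $\psi$ unchanged and adds $p$ to $\tilde g$. So on each coset of $P$, the exceptional set is a translate of $\{p\in P:e(p)>U(b,a)\}$. By Lemmas 2.1 and 2.2, this algebraic set has no component of codimension at most $a$. ∎

**Theorem 2.4.** *Let $B$ be the largest integer with $\kappa(B)\le k$. In both the general and the gradient case, $\mu(k)\le2^k$ for all $k\ge0$, and*

$$2^B\le\mu(k)\le2^B+\exp O(k^{1/4}\log k)\qquad(k\to\infty).$$

*Moreover, $\mu(\kappa(B))=2^B$ for all sufficiently large $B$.*

*Proof.* Germs in $B$ variables with zero linear part have codimension $\kappa(B)$. By (A1), their multiplicity is at least $2^B$.

By Lemma 2.3, $\mu(k)$ is at most the largest of the numbers $U(B-i,a_i)$, $0\le i\le B$, where

$$a_i=k-\kappa(B-i)<(i+1)(2B+1).$$

By (9), each of these is at most $2^k$. Now let $B$ be large.

If $1\le i\le B^{2/3}$, then $a_i=O(B^{5/3})$. The second bound in (7) gives
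$$U(B-i,a_i)\le2^{B-1}+\exp O(B^{5/6}\log B)<2^B.$$

If $i>B^{2/3}$, then $a_i=O(i^{5/2})$. The first bound gives
$$\log_2U(B-i,a_i)\le B-i+O(i^{5/6}\log i)<B.$$

Finally, $a_0\le2B$, so $U(B,a_0)\le2^B+\exp O(\sqrt B\log B)$. If $k=\kappa(B)$, then $a_0=0$ and $U(B,0)=2^B$. ∎

## 3

Near a solution with $m$ degenerate indices, (1) decomposes into $2^m$ systems of equations. By (7), the multiplicity of each is controlled by the corank of its Jacobian. These Jacobians are principal submatrices of one matrix, and we now bound their coranks jointly.

Let $M$ be a complex square matrix, symmetric in the gradient case. Its index set is a disjoint union $A\cup D$, with $D=\{1,\dots,m\}$. For $T\subset D$, let $c(T)$ be the corank of the principal submatrix on $A\cup T$, and let $K_T$ be its null space. Null vectors of submatrices are always extended by zeros.

Write $T_i=1$ if $i\in T$, and $T_i=0$ otherwise. For $i\in D$ define linear forms

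$$\xi_i^0(v)=v_i,\quad\xi_i^1(v)=(Mv)_i,\qquad\eta_i^0(w)=w_i,\quad\eta_i^1(w)=(M^{\mathsf T}w)_i.$$

Thus $\xi_i^{T_i}$ vanishes on $K_T$. Call $i$ *flat* for $T$ if $\xi_i^{1-T_i}$ also vanishes on $K_T$.

Let $\Phi$ be the set of indices flat for $T$. The submatrix with rows $A\cup T\cup\Phi$ and columns $A\cup(T\setminus\Phi)$ still has null space $K_T$. Let $L_T^1$ be its left null space, and put

$$L_T^{i+1}=L_T^i\cap\ker\eta_i^{T_i}\qquad(1\le i\le m).$$

Then $L_T^{m+1}$ is the left null space of the principal submatrix on $A\cup T$. In the gradient case we have $\xi=\eta$ and $K_T=L_T^{m+1}\subset L_T^i$.

Write $w\cdot v$ for the tensor product in the general case, and for the symmetric product in the gradient case. The product of two subspaces is the span of the products of their elements.

**Lemma 3.1.** (i) *If $i$ is flat for $T$, then $\eta_i^{T_i}$ does not vanish on $L_T^i$.*

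(ii) *Every irreducible variety $Z$ of matrices of codimension at most $j$ contains an $M$ with $\dim\sum_TL_T^1\cdot K_T\le j$.*

*Proof.* Counting rows and columns gives $\dim L_T^1=c(T)+|\Phi|$, while $\dim L_T^{m+1}=c(T)$. For $i\notin\Phi$, the form $\eta_i^{T_i}$ already vanishes on $L_T^1$. So the dimension must drop at every flat index. This proves (i).

For (ii), take a smooth point $M$ of $Z$ near which every submatrix has constant rank on $Z$. Let $w$ and $v$ be left and right null vectors of the same submatrix. Along any curve in $Z$ through $M$, the vector $v$ extends to a smoothly varying null vector of that submatrix. Differentiating gives $w^{\mathsf T}\dot Mv=0$ for every tangent vector $\dot M$. So all the spaces $L_T^1\cdot K_T$ lie in the annihilator of the tangent space. ∎

For a non-empty collection $\mathcal T$ of subsets of $D$ and a *stage* $i\in\{1,\dots,m+1\}$, put

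$$X=\dim\sum_{T\in\mathcal T}K_T,\qquad Y=\dim\sum_{T\in\mathcal T}L_T^i,\qquad S=\dim\sum_{T\in\mathcal T}L_T^i\cdot K_T.$$

None of these increases when $\mathcal T$ shrinks or $i$ grows.

Fix $0<\delta\le\frac12$. Call $\mathcal T$ *uniform* at stage $i$ if every subcollection with at least $|\mathcal T|/6$ members has values of $X$ and $Y$ at least $1-\delta$ times those of $\mathcal T$. For $i\le m$ and $\epsilon\in\{0,1\}$, let $\mathcal T^\epsilon=\{T\in\mathcal T:T_i=\epsilon\}$.

**Lemma 3.2.** *Let $\mathcal T$ be uniform at stage $i$. Pass to a non-empty $\mathcal T^\epsilon$ at stage $i+1$.*

(a) *Suppose $i$ is not flat for at least $|\mathcal T|/6$ members of $\mathcal T^{1-\epsilon}$. Then $X$ drops by at least $1$, and $S$ drops by at least $(1-\delta)Y$. In the gradient case $Y$ also drops by at least $1$.*

(b) *Suppose $i$ is flat for at least $|\mathcal T|/6$ members of $\mathcal T^\epsilon$. Then $Y$ drops by at least $1$, and $S$ drops by at least $(1-\delta)X$.*

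(c) *In the general case, if both hypotheses hold, then $S$ drops by at least $(1-\delta)(X+Y)$.*

*Proof.* Write $\xi=\xi_i^\epsilon$ and $\eta=\eta_i^\epsilon$. After the passage, $\xi$ vanishes on every $K_T$, and $\eta$ vanishes on every $L_T^{i+1}$. Before it, $\xi$ is non-zero on some $K_T$ in case (a), and $\eta$ is non-zero on some $L_T^i$ in case (b), by Lemma 3.1(i). Together with $K_T\subset L_T^i$ in the gradient case, this proves the claims about $X$ and $Y$.

In the general case define linear maps by

$$\partial(w\cdot v)=\xi(v)w,\qquad\partial'(w\cdot v)=\eta(w)v.$$

In the gradient case let both $\partial$ and $\partial'$ be the map $w\cdot v\mapsto\xi(v)w+\xi(w)v$. Both maps annihilate the new space of products. So $S$ drops by at least the rank of either map on the old space.

If $\xi$ is non-zero on $K_T$, then $\partial(L_T^i\cdot K_T)\supset L_T^i$. In the general case this is clear. In the gradient case, take $v\in K_T$ with $\xi(v)=1$. Then $\partial(v\cdot v)=2v$ and $\partial(w\cdot v)=w+\xi(w)v$. Uniformity now gives (a).

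If $T_i=\epsilon$ and $i$ is flat for $T$, then $\partial'(L_T^i\cdot K_T)=K_T$. Uniformity gives (b).

In the general case, the products used for (b) lie in $\ker\partial$. The two ranks therefore add, which gives (c). ∎

Let $b_j(u)$ be the non-negative root $b$ of $\kappa(b)+ub=j$. In the general and gradient cases respectively, it equals

$$\sqrt{j+u^2/4}-u/2\qquad\text{and}\qquad\sqrt{2j+(u+\tfrac12)^2}-(u+\tfrac12).$$

Both functions are convex in $u$. Hence

$$E(j,m):=\max_{0\le u\le m}\{b_j(u)+u+\theta(m-u)\}=\max\{b_j(0)+\theta m,\ b_j(m)+m\}.\tag{10}$$

**Theorem 3.3.** *There is an absolute constant $C$ such that, for every $j\ge0$ and all $M$ outside an algebraic set of codimension greater than $j$,*

$$\log_2\sum_{T\subset D}2^{c(T)}\le E(j,m)+Cj^{1/4}\log(j+1).\tag{11}$$

*Proof.* The matrices violating (11) form an algebraic set. By Lemma 3.1(ii), it suffices to prove (11) when $\dim\sum_TL_T^1\cdot K_T\le j$. In that event $c(T)\le j$ for every $T$. The sets with $c(T)=0$ contribute at most $2^m\le2^{E(j,m)}$, which settles $j=0$.

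Let $j\ge1$ and $\delta=\frac12j^{-1/4}$. Fix a value $\beta\ge1$ taken by $c$, and let $\mathcal T_0=\{T:c(T)=\beta\}$. For this collection at stage $1$ we have $1\le X,Y\le S\le j$. Indeed, the map $\partial$ built from a general linear form shows that $Y\le S$. The inequality $X\le S$ follows by symmetry in the general case, and from $X\le Y$ in the gradient case.

We reduce $\mathcal T_0$ to a single set by going through the stages $i=1,\dots,m$. At each stage, as long as the current collection $\mathcal T$ is not uniform, replace it by a subcollection violating uniformity. Each replacement keeps at least a sixth of the members and multiplies $XY$ by less than $1-\delta$. So over all stages, the number $\pi$ of replacements is at most $2\delta^{-1}\ln j$.

Once $\mathcal T$ is uniform, pass to one of its parts $\mathcal T^0,\mathcal T^1$ at stage $i+1$. If one part contains at least two thirds of the members, take it, and call the step *free*. Otherwise each part contains more than a third. Call a part flat if $i$ is flat for at least half of its members, and proceed as follows.

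- If both parts are flat, take the larger. Lemma 3.2(b) applies. Call the step *single*.
- If exactly one part is flat, take it. Both (a) and (b) apply. Call the step *double*.
- If neither part is flat, take the larger. Then (a) applies. Call the step *single* in the general case and *double* in the gradient case.

Free, single and double steps keep at least $2/3$, $1/2$ and $1/3$ of the members, respectively. Suppose there are $u$ single and $r$ double steps, and put $b=\beta+r$. Exactly one set remains at the end, so

$$2^\beta|\mathcal T_0|\le2^\beta\,6^\pi(3/2)^{m-u-r}\,2^u\,3^r=6^\pi\,2^{\,b+u+\theta(m-u)}.\tag{12}$$

It remains to bound $b$. At the end, $X=Y=\beta$ and $S=\kappa(\beta)$. At any moment, let $x$ be $\beta$ plus the number of remaining single and double steps at which the cited parts of Lemma 3.2 guarantee a drop in $X$. Define $y$ likewise from $Y$. Then $X\ge x$ and $Y\ge y$. Put

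$$\Psi=xy\quad\text{(general case)},\qquad\Psi=xy-\binom x2\quad\text{(gradient case)}.$$

In the general case, a step using (a) alone lowers $\Psi$ by $y$, a step using (b) alone lowers it by $x$, and a double step lowers it by $x+y-1$. In the gradient case, a single step lowers $\Psi$ by $x$, and a double step lowers it by $y$. By Lemma 3.2, $S$ always drops by at least $1-\delta$ times as much as $\Psi$.

At the end $\Psi=\kappa(\beta)=S$. At the start $\Psi\ge\kappa(b)+ub$. Therefore

$$(1-\delta)(\kappa(b)+ub)\le j.$$

This gives $b\le2\sqrt j$. Since $\kappa((1-\delta)b)\le(1-\delta)\kappa(b)$, it also gives $(1-\delta)b\le b_j(u)$. Hence $b\le b_j(u)+j^{1/4}$. Insert this and the bound for $\pi$ in (12), and sum over the at most $j$ values of $\beta$. ∎

## 4

We now apply Sections 2 and 3 to real families, and construct examples that persist under perturbation.

Let $x$ be a solution of the member at $t$. Let $A=\{i:x_i>0\}$, let $D$ be the set of degenerate indices, and let $m=|D|$. Write $\mathbf R^A$ for the coordinate subspace indexed by $A$. For $T\subset D$, let $g_T$ be the germ at $x$ of the map $(F_i(\cdot,t))_{i\in A\cup T}$ restricted to $\mathbf R^{A\cup T}$. Let $c(T)$ be its corank. An empty system has corank $0$ and multiplicity $1$.

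A nearby solution $x'$ of a nearby member $t'$ has support $A\cup T$ for some $T\subset D$. It therefore satisfies $F_i(x',t')=0$ for $i\in A\cup T$. A smooth equidimensional germ of finite multiplicity $e$ is locally at most $e$-to-one [4, Ch. VII, §2]. Apply this to $(x',t')\mapsto((F_i(x',t'))_{i\in A\cup T},t')$, whose multiplicity is $e(g_T)$. We obtain

$$\text{splitting number of }x\ \le\ \sum_{T\subset D}e(g_T).\tag{13}$$

**Lemma 4.1.** *For a generic family, every solution of every member has $m\le k$. Moreover, with $j=k-m$, the numbers $c(T)$ satisfy (11), and each $g_T$ satisfies $e(g_T)\le\mu(j)$ and the conclusion of Lemma 2.3.*

*Proof.* Fix disjoint sets $A,D$ and an integer $d\ge2^k+2$. To $(x,t)\in\mathbf R^A\times\mathbf R^k$ assign the $d$-jet at $x$, constant term included, of the map $(F_i(\cdot,t))_{i\in A\cup D}$ restricted to $\mathbf R^{A\cup D}$.

At a solution with these sets $A$ and $D$, the constant term vanishes. This is $|A|+m$ conditions. Suppose $m\le k$. The jets of the $g_T$ and the Jacobian on $A\cup D$ are images of the remaining terms under surjective linear maps. So the failure of any asserted bound imposes more than $j$ further conditions, by Lemma 2.3, Theorem 3.3 and the definition of $\mu$.

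The real points of a complex algebraic set have real dimension at most its complex dimension. Hence, whether or not $m\le k$, the jets to be avoided lie in a real algebraic set $\Sigma$ of codimension greater than $|A|+k$.

The families that avoid $\Sigma$ on a given compact set of points $(x,t)$ form an open set. To see that it is dense, add to $F$ a polynomial map $p(x)$ of degree at most $d$ (a gradient in the gradient case). The map sending $(x,t,p)$ to the jet of $F+p$ is a submersion. The preimage of $\Sigma$ is therefore a finite union of manifolds of dimension less than that of the space of all $p$. By Sard's theorem, almost every $p$ lies outside its projection.

Intersecting over $A$, $D$ and a countable exhaustion by compact sets completes the proof. ∎

**Lemma 4.2.** *Let $b\ge0$ and $0\le u\le m$ be integers with $b+m\ge1$ and $\kappa(b)+ub+m\le k$. Then*

$$N(k,m)\ge2^{b+u}(3/2)^{\min(b,\,m-u)}.$$

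*Proof.* Put $v=\min(b,m-u)$ and $n=b+m$. Write $x=(\mathbf 1+y,z,\zeta)\in\mathbf R^b\times\mathbf R^{m-u}\times\mathbf R^u$, where $\mathbf 1$ denotes a vector of ones. Define

$$F=\nabla\Big(\tfrac13\sum_{i\le b}y_i^3-\sum_{i\le v}y_iz_i-\tfrac12\sum_{i\le u}\zeta_i^2\Big)+p+(Ry+Q^{\mathsf T}\zeta,\ 0,\ Qy).$$

The parameter is $t=(p,R,Q)$. Here $p\in\mathbf R^n$, $Q$ is a $u\times b$ matrix, and $R$ is a $b\times b$ matrix with zero diagonal, symmetric in the gradient case. This uses $\kappa(b)+ub+m$ parameters. Any others do not enter $F$ and will be held at zero.

Let $G=(G^1,G^2,G^3)$ be any family near $F$, split into the same three blocks. At $z=\zeta=0$ consider the equations

$$G=0,\qquad\partial_yG^1=0,\qquad\partial_yG^3=0.\tag{14}$$

They form a square system in $(y,t)$, the matrix $\partial_yG^1$ being symmetric in the gradient case. For $G=F$ we have $\partial_yG^1=2\operatorname{diag}(y)+R$ and $\partial_yG^3=Q$, so the origin is a non-singular solution. Hence (14) has a solution $(y^*,t^*)$ depending continuously on $G$. The point $x^*=(\mathbf 1+y^*,0,0)$ solves the member at $t^*$ and has exactly $m$ degenerate indices.

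Since $\partial_pG$ is near the identity, we can vary $p$ alone to obtain a smooth curve $t(\epsilon)$ with $t(0)=t^*$ and

$$G(x^*,t(\epsilon))=(-\epsilon^2\mathbf 1,\ 2\epsilon\mathbf 1,\ \epsilon^2\mathbf 1).$$

For $\epsilon>0$, evaluate $(\epsilon^{-2}G^1,\epsilon^{-1}G^2,\epsilon^{-2}G^3)$ at the point $x^*+(\epsilon y,\epsilon^2z,\epsilon^2\zeta)$ and the parameter $t(\epsilon)$. By (14), $\partial_yG^1$ and $\partial_yG^3$ are $O(\epsilon)$ at $(x^*,t(\epsilon))$. Taylor's formula shows that, as $\epsilon\to0$, this map of $(y,z,\zeta)$ converges in $C^1$ on bounded sets to a polynomial map of degree at most $2$. The coefficients of the limit depend continuously on $G$.

In the rescaled problem $y$ is unconstrained and the first block must vanish. For $G=F$, the limit splits into independent problems:

- For $i\le v$: $y_i^2-z_i-1=0$, with $z_i$ complementary to $2-y_i$. The solutions are $(1,0)$, $(-1,0)$ and $(2,3)$.
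- For each remaining $y_i$: $y_i^2-1=0$. There are two solutions.
- Each remaining $z_i$ is complementary to the constant $2$. There is one solution.
- Each $\zeta_i$ is complementary to $1-\zeta_i$. There are two solutions.

This gives $3^v2^{b-v+u}$ solutions, all non-singular and without degenerate indices. They persist for every $G$ in a neighborhood of $F$ and all sufficiently small $\epsilon>0$. In the original variables they tend to $x^*$ as $\epsilon\to0$. Every residual set of families meets this neighborhood, and the lemma follows. ∎

**Theorem 4.3.** (i) *In both the general and the gradient case, every member of a generic $C^\infty$ family with $k$ parameters has a discrete solution set, and all splitting numbers are at most $2^k$. Moreover, $N(k,k)=2^k$.*

(ii) *In both cases (4) holds, and $N(\kappa(B),0)=2^B$ for all sufficiently large $B$.*

(iii) *In the general case, (2) holds uniformly for $0\le m\le k$.*

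(iv) *In the gradient case, the upper bound in (3) holds uniformly for $0\le m\le k$. The matching lower bound holds if $m\le\sqrt{2k}$ or $m\ge1.78\sqrt{2k}$.*

*Proof.* By (13), Lemma 4.1 and Theorem 2.4,
$$N(k,m)\le2^m\mu(k-m)\le2^k.$$
Lemma 4.2 with $b=0$ and $u=m=k$ completes (i). Lemma 4.2 with $m=0$ and $b=B$, together with Theorem 2.4, gives (ii).

Put $j=k-m$. By Lemma 4.1 and the first bound in (7),
$$e(g_T)\le2^{c(T)}(1+j/2)^{(6j)^{1/3}}.$$
So (11) and (13) give
$$\log_2N(k,m)\le E(j,m)+O(k^{1/3}\log k).$$

Let $\ell=\sqrt k$ in the general case and $\ell=\sqrt{2k}$ in the gradient case. Then $b_j(0)\le\ell$. Also, $b_j(m)+m$ differs by $O(1)$ from the second entry of the maximum in (2) or (3). By (10), the upper bounds follow.

For the lower bounds, Lemma 4.2 with $u=m$ and $b=\lfloor b_j(m)\rfloor$ attains the second entry up to $O(1)$, for every $m$. If $m\le\ell$, then $b_j(0)=\ell+O(1)$. In that case Lemma 4.2 with $u=0$ and $b=\lfloor b_j(0)\rfloor$ attains the first entry up to $O(1)$.

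The second entry is the larger one as soon as

$$\frac m\ell\ge\frac{2\theta-1}{\theta(1-\theta)}=0.699\ldots\quad\text{(general)},\qquad\frac m\ell\ge\frac{2\theta}{1-\theta^2}=1.778\ldots\quad\text{(gradient)}.$$

This covers every $m$ in the general case, and the stated range in the gradient case. ∎

The same estimates give a non-linear counterpart of Murty's theorem, in which only the constant term varies.

**Corollary 4.4.** *For a generic $f\in C^\infty(\mathbf R^n,\mathbf R^n)$, the problem defined by $f+q$ has a discrete solution set for every $q\in\mathbf R^n$. All splitting numbers in the family $f+q$ are at most $2^n$.*

*Proof.* The non-constant terms of the jets do not depend on $q$. Repeat the proof of Lemma 4.1 for these terms alone, with $x$ ranging over $\mathbf R^A$ and $j=|A|$. For generic $f$ we obtain $e(g_T)\le\mu(|A|)\le2^{|A|}$. Then (13) bounds the splitting number by $2^{|D|+|A|}\le2^n$. ∎

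**Remark 4.5.** The gap in Theorem 4.3(iv) arises because Lemma 4.2 uses a separate variable $y_i$ for each factor $3/2$. We do not know whether real gradient families attain (3) when $1<m/\sqrt{2k}<1.778\ldots$.
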